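# Exponentially Long Collapse in Kernel-Regime Training of Physics-Informed Neural Networks Solving Allen–Cahn and Cahn–Hilliard Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Physics-informed neural networks (PINNs) for the Allen–Cahn (AC) and Cahn–Hilliard (CH) equations can collapse to the unstable zero state after a short initial layer. We prove that this collapse can last exponentially many iterations, even with unlimited width and exact integration. We work in the kernel regime on a torus of dimension at most three. We assume zero initial output, a translation-invariant tangent kernel that is local in time, and an analytic datum. For CH, the datum and the output have zero mass.

Let $\varepsilon$ be the interface width, $\lambda$ the rate constant and $T$ the horizon, with $\lambda T\gg\ln(1/\varepsilon)$ and kernel correlation time of order $1/\lambda$. Under a smallness condition linking the datum to its penalty weight, the collapse lasts $\exp(c\min\{\lambda T,1/\varepsilon\})$ iterations. This holds for gradient descent with a stable step, and for Gauss–Newton training unless the damping is exponentially small. The condition holds for every fixed analytic datum and penalty weight when $\lambda=\varepsilon^{-2}$ is large, and for all penalty weights when the datum is small. For AC with a Sobolev kernel and an $H^1$ penalty, we prove convergence in $\exp(O(\lambda T))$ iterations, so the order of the exponent is sharp when $\lambda T\le1/\varepsilon$.

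## 1. Introduction

Deep learning is now widely used to approximate solutions of partial differential equations. A PINN [2] does so by minimizing the residuals of the equation and of its data. Its error is usually divided into approximation, generalization and optimization errors.

The first two have an extensive theory [3, 4]. For phase-field models, Zhang et al. [1] estimate the total error in terms of the training loss, and Buck and Temam [5] study the Navier–Stokes–Cahn–Hilliard system. Such estimates become informative once the loss is small. The analysis in [1] assumes that the optimizer converges and identifies the role of the optimization error as an outstanding issue. Its experiments, like those of [6, 7], show that plain PINNs fail on AC and CH.

Several explanations of this failure have been proposed. Krishnapriyan et al. [8] traced related failures to optimization. The closest work to ours is that of Rohrhofer et al. [9], who showed numerically that unstable equilibria attract training, and of Daw et al. [10], who hypothesized that the initial condition fails to propagate. Wang et al. [11] emphasized the violation of causality. Collapse on AC is still reported [12]. A different explanation is overfitting at the collocation points [13, 14]. Analyses of slow training have mainly used the spectrum of a tangent kernel or the conditioning of a linear problem [15, 16, 17]. We know of no earlier proof that the nonlinear training dynamics of AC or CH remains collapsed for an exponentially long time.

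In this work, we give such a proof in the kernel regime, with zero initial output, a time-local translation-invariant kernel and an analytic datum. Theorems 3.1 and 4.1 show that, under a smallness condition on the datum and its penalty weight,

$$\|u_n(\cdot,t)\|_{L^2}\le Ce^{-\sigma\lambda t}+e^{-N/4}\qquad\text{for all } n\le e^{N/20}.$$

Here $1/(\sigma\lambda)$ measures the correlation time of the kernel. The exponent $N$ can be taken of order $\min\{\sigma\lambda T,1/\varepsilon\}$, provided that this is large compared with $\ln(1/\varepsilon)$. The estimate covers gradient descent and damped Gauss–Newton training, which is closely related to the natural gradient method [18]. For $\lambda=\varepsilon^{-2}$ it also covers the tangent kernel of a bias-free tanh network with two hidden layers and suitably scaled Fourier features.

Theorem 3.4 locates the cause for AC. The loss has no spurious critical points, and gradient descent converges globally for a suitable kernel and penalty. For data in $[0,1]$, undamped Gauss–Newton needs only $O(\lambda T)$ steps. The collapse is thus a metastable state of training, and it occurs without overfitting or lack of expressivity.

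The mechanism is visible for $v'=v$ on a long interval $[0,\Theta]$. The function $\psi e^{-t}$ fits the datum at a cost independent of $\Theta$. Removing that cost requires the growing mode $e^{t-\Theta}$, which changes the initial value only by $e^{-\Theta}$. The difficulty is to control the nonlinear terms over exponentially many steps, when the kernel may have no spectral gap and the frequencies near $1/\varepsilon$ are neutral. We use exponential conjugation as in Combes and Thomas [22] and a discrete form of weighted Hölder maximal regularity [23]. Comparison with an exponentially accurate approximate trajectory is familiar from metastability theory [24].

This paper is organized as follows. Section 2 describes the training schemes and assumptions. Sections 3 and 4 treat AC and CH, and Section 5 concludes. The appendices prove the auxiliary lemmas.

## 2. Preliminary Study on the Training of PINNs

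### 2.1. Basic setup and notation

Let $D=(\mathbb R/2\pi\mathbb Z)^d$ with $d\le3$ and normalized measure. We write $\|\cdot\|$ for the $L^2(D)$ norm and $\langle\cdot,\cdot\rangle$ for its inner product and for duality pairings. For $0<\varepsilon\le1$, both equations have the form

$$u_t=\lambda\,q(\varepsilon^2\Delta u+u-u^3),\qquad u(0)=\psi. \tag{2.1}$$

- For AC, $q=1$, the Fourier index $\xi$ ranges over $\mathbb Z^d$, and we set $Q=1$.
- For CH, $q=-\Delta$, the datum and the network output have mean zero, $\xi$ ranges over $\mathbb Z^d\setminus\{0\}$, and we set $Q=\varepsilon^{-2}$.

**From now on, time is measured in units of $1/\lambda$.** Thus $t\in[0,\Theta]$ with $\Theta=\lambda T\ge1$, and $\Omega=D\times(0,\Theta)$. Define

$$\nu_\xi=q_\xi(1-\varepsilon^2|\xi|^2),\qquad \mu_\xi=q_\xi(1+\varepsilon^2|\xi|^2),\qquad L=\partial_t-\nu,$$

where $\nu$ and $\mu$ also denote the corresponding Fourier multipliers. The residual is $R(v)=Lv+q(v^3)$.

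The solution space $X$ consists of the real functions with

$$\|v\|_X^2=\sum_\xi\|v_\xi\|_\xi^2<\infty,\qquad \|z\|_\xi^2=\int_0^\Theta\big(|z'|^2+\mu_\xi^2|z|^2\big)dt .$$

We use the elementary estimates

$$\mu_\xi\sup_t|z|^2\le C\|z\|_\xi^2,\qquad \|q(v_1v_2v_3)\|_{L^2(\Omega)}\le C\varepsilon^{-3}\prod_i\|v_i\|_X . \tag{2.2}$$

The second follows from the first, using $H^1\subset L^6$ for AC and the algebra property of $H^2$ for CH.

For a fixed $\rho>0$, the datum is measured by $\|\psi\|_\rho=\sum_\xi e^{3\rho|\xi|}|\psi_\xi|$. Every analytic datum has finite norm for some $\rho$.

### 2.2. The loss and the training schemes

Periodicity is built into the network. The loss is

$$\mathcal J(v)=\frac12\int_0^\Theta w(t)\|R(v)\|^2dt+\frac\gamma2\|\Gamma^{1/2}(v(0)-\psi)\|^2. \tag{2.3}$$

Here $w$ is a fixed measurable weight with $1\le w\le W$. We allow $\Gamma=1$, the usual $L^2$ penalty, or $\Gamma=\mu$, a Sobolev penalty. A penalty weight $\gamma_{tb}$ in the original time units becomes $\gamma=\gamma_{tb}/\lambda$.

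In the kernel regime [19], the output is linear in the parameters: $v=\Phi\theta$. Its tangent kernel is $K=\Phi\Phi^*:X^*\to X$. Define $\mathcal G(v,z)\in X^*$ by

$$\langle\mathcal G(v,z),\phi\rangle=\int_0^\Theta w\big\langle Lz+q(3v^2z-2v^3),\,L\phi+3q(v^2\phi)\big\rangle dt+\gamma\langle\Gamma(z(0)-\psi),\phi(0)\rangle .$$

This is the derivative at $z$ of the loss in which $R$ has been linearized at $v$. In particular, $\mathcal G(v,v)=\mathcal J'(v)$. We study the iteration

$$u_0=0,\qquad u_{n+1}=u_n-hK_n\,\mathcal G(u_n,u_{n+s})+r_n,\qquad s\in\{0,1\}. \tag{2.4}$$

For $K_n=K$ and $r_n=0$, the case $s=0$ is gradient descent on $\theta$ with step $h$. The case $s=1$ is Gauss–Newton with damping $1/h$. We allow perturbations $r_n\in X$ and symmetric nonnegative $K_n$. The implicit step is well defined, because a product of two nonnegative operators has nonnegative spectrum.

We split

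$$\mathcal G(v,z)=Gz-f+\mathcal N(v,z),$$

where

$$\langle Gz,\phi\rangle=\int_0^\Theta w\langle Lz,L\phi\rangle dt+\gamma\langle\Gamma z(0),\phi(0)\rangle,\qquad \langle f,\phi\rangle=\gamma\langle\Gamma\psi,\phi(0)\rangle .$$

The nonlinear part $\mathcal N$ is affine in $z$. It is a linear combination of the forms

$$\int w\langle q(y_1y_2y_3),L\phi\rangle,\quad \int w\langle Ly_1,q(y_2y_3\phi)\rangle,\quad \int w\langle q(y_1y_2y_3),q(y_4y_5\phi)\rangle, \tag{2.5}$$

with each $y_i\in\{v,z\}$.

### 2.3. Assumptions

Below, $c_0$ is sufficiently small and $C_0$ is sufficiently large. They and the generic constants $C$ depend only on $d,\rho,W$, unless stated otherwise.

**Assumption A1 (Time-local kernel).** On the Fourier mode $\xi$, the operator $K$ is convolution in time with a real even function $K_\xi=K_{-\xi}$, restricted to $[0,\Theta]$. For some $0<\sigma\le c_0$, we have $e^{\sigma|t|}K_\xi\in L^1(\mathbb R)$ and, for all real $k$,

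$$0\le\widehat K_\xi(k)\le\frac1{k^2+\mu_\xi^2},\qquad |\widehat K_\xi(k+i\sigma)|\le\frac1{k^2+\mu_\xi^2},\qquad |\arg\widehat K_\xi(k+i\sigma)|\le\frac\pi8 .$$

The last condition admits the value zero. We let $A\in[1,\infty]$ be any number such that $\|e^{\sigma t}K_\xi\|_{H^1(\mathbb R)}\le A\mu_\xi K_\xi(0)$ for all $\xi$. The choice $A=\infty$ is always allowed.

**Assumption A2 (Scales).** The number $N$ satisfies $C_0\ln(2/\varepsilon)\le N\le\min\{\sigma\Theta,\rho/\varepsilon\}$.

**Assumption A3 (Steps and perturbations).** We have $h(1+\gamma)\le c_0$ if $s=0$, and $h(1+\gamma)\le e^{N/20}$ if $s=1$. Moreover, $\|K_n-K\|_{X^*\to X}\le e^{-N}$ and $\|r_n\|_X\le e^{-N}$.

**Remark 2.1.** The size bounds in A1 normalize $K$, so that A3 for $s=0$ is the usual stability restriction up to a constant. No lower bound on the spectrum of $K$ is required. The angle condition expresses locality and is preserved by positive mixtures. It holds for small $\sigma$ whenever $\partial_k\ln\widehat K_\xi$ is uniformly bounded in a strip, as for Matérn and sech kernels. One example, with $A=2$, is the Sobolev kernel

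$$K_\xi(t)=\frac{e^{-\mu_\xi|t|}}{4\mu_\xi},\qquad \widehat K_\xi(k)=\frac1{2(k^2+\mu_\xi^2)} . \tag{2.6}$$

The size of the initial layer will be measured by

$$a=\min\{\gamma,A\}\,\|\psi\|_\rho,\qquad\text{and we set}\qquad \kappa=\min\{\gamma,\sigma\}.$$

### 2.4. Weighted estimates for the training dynamics

Put $E(t)=e^{\sigma t}$ and $m_\xi=e^{2\rho|\xi|}$. Let $\|\cdot\|_{\xi,*}$ be the norm dual to $\|\cdot\|_\xi$. For functions and functionals, respectively, define

$$\|y\|_Y=\sum_\xi m_\xi\|Ey_\xi\|_\xi,\qquad \|g\|_{Y'}=\sum_\xi m_\xi\|Eg_\xi\|_{\xi,*}.$$

Up to a constant, these dominate the norms of $X$ and $X^*$. For a sequence $F=(F_n)_{n\ge0}$ in a Banach space $B$, let

$$[F]_B=\sup_n\|F_n\|_B+\sup_{m<n}\Big(\frac{n+1}{n-m}\Big)^{1/2}\|F_n-F_m\|_B .$$

The shift $(F_n)\mapsto(F_{n+1})$ and all bounded multilinear maps act boundedly in this norm.

Let $\Pi$ be the projection onto the modes $\varepsilon|\xi|\le1/2$. It commutes with $G$ and $K$. We add an artificial terminal penalty by setting

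$$\langle Hz,\phi\rangle=\langle Gz,\phi\rangle+2\langle\nu\Pi z(\Theta),\phi(\Theta)\rangle .$$

For a sequence $g$, let $y=\mathcal Sg$ solve

$$y_0=0,\qquad y_{n+1}=y_n-hK\Pi(Hy_{n+s}-g_n).$$

**Lemma 2.1.** *Under A1–A3, $[\mathcal Sg]_Y\le C[g]_{Y'}$. For the constant sequence $f$, we have $[\mathcal Sf]_Y\le Ca$.*

The next lemma concerns all modes, including the neutral ones. It uses the norm

$$|v|_G^2=\langle Gv,v\rangle+e^{-N}\|v\|_X^2 .$$

**Lemma 2.2.** *Assume A1 and A2.*

*(i) The forms (2.5) define multilinear maps from $Y$ to $Y'$ of norm at most $C$.*

*(ii) If $\|v\|_Y,\|z\|_Y\le b\le1$, then for all $e,e',\phi\in X$,*

$$|\langle\mathcal N'(v,z)(e,e'),\phi\rangle|\le C\Big(\frac{b^2}\kappa+\frac{b^2Q}{\sqrt\kappa}+\frac{b^4Q^2}\kappa\Big)(|e|_G+|e'|_G)\,|\phi|_G .$$

Both lemmas are proved in Appendix B.

## 3. Physics-Informed Neural Networks for Approximating the Allen–Cahn Equation

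### 3.1. Allen–Cahn equation

Consider $u_t=\varepsilon^2\Delta u+u-u^3$ with $u(0)=\psi$. The exact solution stays away from zero.

**Lemma 3.1.** *If $\psi$ is smooth, $|\psi|\le1$ and $\varepsilon\|\nabla\psi\|\le\|\psi\|/2$, then $\|u(t)\|\ge\|\psi\|/2$ for all $t\ge0$.*

**Proof of Lemma 3.1.** The energy $\mathcal E(v)=\int_D\big(\frac{\varepsilon^2}2|\nabla v|^2-\frac12v^2+\frac14v^4\big)$ is nonincreasing along solutions. Hence $-\frac12\|u(t)\|^2\le\mathcal E(u(t))\le\mathcal E(\psi)\le-\frac18\|\psi\|^2$. ∎

### 3.2. Error analysis

#### 3.2.1. Bound on the trained network

**Theorem 3.1.** *Assume A1–A3 and*

$$a^2\le c_0\kappa. \tag{3.1}$$

*Then the iterates (2.4) for the Allen–Cahn equation satisfy*

$$\|u_n(t)\|\le Ca\,e^{-\sigma t}+e^{-N/4}\qquad\text{for } 0\le t\le\Theta,\quad 0\le n\le e^{N/20}. \tag{3.2}$$

**Proof of Theorem 3.1.** We write the proof for both equations, under the condition

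$$a^2\le c_0\min\{\kappa,\sqrt\kappa/Q\}. \tag{3.3}$$

For AC this is (3.1), since $Q=1$ and $\kappa\le1$. Set $\Lambda=e^{N/20}$ and $\eta=e^{-N}=\Lambda^{-20}$. By A2 and A3, $\Lambda$ is large, $\varepsilon^{-6}\le\Lambda$ and $h(1+\gamma)\le\Lambda$.

*Step 1: a trajectory that stays collapsed forever.* Consider the map on sequences

$$v\mapsto\mathcal Sf-\mathcal S\big(\mathcal N(v_n,v_{n+s})\big)_{n\ge0}.$$

The first term has norm at most $Ca$ by Lemma 2.1. On the ball $[v]_Y\le2Ca$, Lemmas 2.1 and 2.2(i) show that the second term has norm $O(a^3)$ and Lipschitz constant $O(a^2)$. Since $a^2\le c_0$, there is a fixed point $\bar u$. It satisfies

$$\bar u_0=0,\qquad \sup_n\|\bar u_n\|_Y\le Ca,\qquad \|\bar u_n(t)\|\le Cae^{-\sigma t}. \tag{3.4}$$

*Step 2: its defect.* By construction,

$$\bar u_{n+1}=\bar u_n-hK\big(\mathcal G(\bar u_n,\bar u_{n+s})+d_n\big),$$

where

$$d_n=(H-G)\bar u_{n+s}+(I-\Pi)\big(f-\mathcal N(\bar u_n,\bar u_{n+s})\big).$$

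By (2.2) and (3.4), the terminal term has $X^*$ norm at most $Cae^{-\sigma\Theta}$. On the modes removed by $\Pi$ we have $m_\xi\ge e^{\rho/\varepsilon}$. Also $\|f\|_{Y'}\le C\gamma\|\psi\|_\rho\le C(1+\gamma)a$. Therefore

$$\|d_n\|_{X^*}\le C(1+\gamma)\eta. \tag{3.5}$$

*Step 3: the error equation.* Identify $X^*$ with $X$, so that $0\le K\le I$ by A1. Put $K_\eta=K+\eta I$ and $\|v\|_\eta^2=(K_\eta^{-1}v,v)_X$. Then

$$\|v\|_X\le2\|v\|_\eta,\qquad \|v\|_\eta\le\eta^{-1/2}\|v\|_X,\qquad \|Kg\|_\eta\le\|g\|_{X^*}. \tag{3.6}$$

Let $e_n=u_n-\bar u_n$, and suppose that $\|e_n\|_X\le1$. Write

$$\mathcal G(u_n,u_{n+s})-\mathcal G(\bar u_n,\bar u_{n+s})=g_n+\tilde g_n,\qquad g_n=Ge_{n+s}+\mathcal N'(\bar u_n,\bar u_{n+s})(e_n,e_{n+s}).$$

Since $\mathcal N$ is affine in its second argument, (2.2) gives

$$\|\tilde g_n\|_{X^*}\le C\varepsilon^{-6}\|e_n\|_X(\|e_n\|_X+\|e_{n+s}\|_X).$$

Lemma 2.2(ii), together with (3.3) and (3.4), gives

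$$|\langle g_n-Ge_{n+s},\phi\rangle|\le\tfrac18(|e_n|_G+|e_{n+s}|_G)\,|\phi|_G . \tag{3.7}$$

Note also that $|\phi|_G^2\le C(1+\gamma)\|\phi\|_X^2$.

The error satisfies $e_{n+1}=e_n-hK_\eta g_n+\tau_n$, where

$$\tau_n=h\eta g_n+hK(d_n-\tilde g_n)-h(K_n-K)\mathcal G(u_n,u_{n+s})+r_n .$$

By (2.2), $h\|\mathcal G(u_n,u_{n+s})\|_{X^*}\le C\Lambda^2(1+\|e_{n+s}\|_X)$. Combining this with A3 and (3.5)–(3.7), we obtain

$$\|\tau_n\|_\eta\le C\Lambda^2\Big(\sqrt\eta+(\sqrt\eta+\|e_n\|_X)(\|e_n\|_X+\|e_{n+s}\|_X)\Big). \tag{3.8}$$

*Step 4: one step is almost nonexpansive.* Define

$$\alpha_n^2=\|e_n\|_\eta^2+\tfrac{sh}2|e_n|_G^2 .$$

For $s=0$, (3.7) yields

$$\langle g_n,e_n\rangle\ge\tfrac34|e_n|_G^2-\eta\|e_n\|_X^2,\qquad \|g_n\|_{X^*}^2\le C(1+\gamma)|e_n|_G^2 .$$

Since $h(1+\gamma)\le c_0$, it follows that

$$\|e_n-hK_\eta g_n\|_\eta^2\le\alpha_n^2-2h\langle g_n,e_n\rangle+2h^2\|g_n\|_{X^*}^2\le(1+8h\eta)\alpha_n^2 .$$

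For $s=1$, pair the error equation with $K_\eta^{-1}e_{n+1}$ and use (3.7):

$$\|e_{n+1}\|_\eta^2+\tfrac{7h}8|e_{n+1}|_G^2\le(\|e_n\|_\eta+\|\tau_n\|_\eta)\|e_{n+1}\|_\eta+\tfrac h8|e_n|_G|e_{n+1}|_G+h\eta\|e_{n+1}\|_X^2 .$$

The left side is at least $\alpha_{n+1}^2$. By the Cauchy–Schwarz inequality, the right side is at most $(\alpha_n+\|\tau_n\|_\eta+4h\eta\alpha_{n+1})\alpha_{n+1}$. In both cases, therefore,

$$\alpha_{n+1}\le\alpha_n+4h\eta\,\alpha_{n+s}+\|\tau_n\|_\eta . \tag{3.9}$$

*Step 5: induction.* As long as $\alpha_n\le\Lambda^{-6}$, estimates (3.8) and (3.9) imply

$$\alpha_{n+1}\le(1+C\Lambda^{-4})(\alpha_n+C\Lambda^{-8}).$$

Since $\alpha_0=0$, induction gives $\alpha_n\le C\Lambda^{-7}\le\Lambda^{-6}$ for all $n\le\Lambda$. By (2.2), $\sup_t\|e_n(t)\|\le\Lambda^{-5}=e^{-N/4}$. Together with (3.4), this proves (3.2). ∎

#### 3.2.2. Lower bounds on the total approximation error

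**Theorem 3.2.** *Under the hypotheses of Theorem 3.1 and Lemma 3.1, with $\psi\ne0$, every iterate with $n\le e^{N/20}$ satisfies*

$$\frac{\|u_n-u\|_{L^2(\Omega)}}{\|u\|_{L^2(\Omega)}}\ge1-\frac C{\|\psi\|}\Big(\frac a{\sqrt{\sigma\Theta}}+e^{-N/4}\Big). \tag{3.10}$$

**Proof of Theorem 3.2.** By (3.2), $\|u_n\|_{L^2(\Omega)}\le Ca\sigma^{-1/2}+e^{-N/4}\sqrt\Theta$. By Lemma 3.1, $\|u\|_{L^2(\Omega)}\ge\sqrt\Theta\,\|\psi\|/2$. The triangle inequality gives (3.10). ∎

To apply this to a concrete architecture, take an infinitely wide Fourier feature layer [20]. Let its time frequencies be Gaussian and its spatial frequencies come from a fixed finite symmetric set. The inner product of two feature vectors is $e^{-t^2/2\ell^2}p(x)$, where $(x,t)$ is the difference of the inputs. Here $p$ is an even trigonometric polynomial with nonnegative coefficients and $p(0)=1$.

A bias-free tanh network with two infinitely wide hidden layers on these features has a tangent kernel of the form

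$$K^{\tanh}(x,t)=\frac{c_*}{\ell}\sum_{j\ge1}c_j\,e^{-jt^2/2\ell^2}p(x)^j,\qquad c_j\ge0,\quad\sum_jj^8c_j<\infty . \tag{3.11}$$

This follows from the kernel recursion [19] and its Hermite expansion [21]. There is no constant term because tanh is odd, and the moment is finite because tanh has bounded derivatives of all orders. The prefactor only rescales $h$. We take $c_*>0$ small, depending on $p$ and $(c_j)$. Zero initial output is obtained by subtracting the network at initialization.

**Corollary 3.3.** *Fix $\psi\neq0$ with $|\psi|\le1$ and $\|\psi\|_\rho<\infty$. Let the steps and perturbations satisfy A3. In each case below, the relative error tends to $1$ as $\varepsilon\to0$, uniformly for $n\le e^{N/20}$.*

*(a) **Arbitrary datum.** Here $\lambda=\varepsilon^{-2}$, the numbers $T$ and $\gamma_{tb}$ are fixed, A1 holds with $\sigma\ge\varepsilon$, and $N=\min\{T,\rho\}/\varepsilon$.*

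*(b) **Arbitrary penalty weight.** Here A1 holds with fixed $\sigma$ and $A<\infty$, and $\|\psi\|_\rho^2\le c_0\sigma/A^2$. Moreover, $\Theta/\ln(1/\varepsilon)\to\infty$ and $N=\min\{\sigma\Theta,\rho/\varepsilon\}$. The conclusion is uniform in $\gamma>0$.*

*(c) **Tanh network.** Here $\lambda,T,\gamma_{tb}$ are as in (a), $K_n=K^{\tanh}$ with $1\le\ell\le\varepsilon^{-1/2}$, $r_n=0$, and $N=c/\varepsilon$ for a sufficiently small $c>0$.*

**Proof of Corollary 3.3.** In each case A2 and the hypotheses of Lemma 3.1 hold for small $\varepsilon$. The proof of Theorem 3.2 gives $\|u_n\|_{L^2(\Omega)}/\|u\|_{L^2(\Omega)}\to0$ once the remaining hypotheses are checked.

In (a), $\kappa=\gamma_{tb}\varepsilon^2$ for small $\varepsilon$, whereas $a^2=O(\varepsilon^4)$. In (b), $a^2\le\min\{A\gamma,A^2\}\|\psi\|_\rho^2\le c_0\kappa$. So (3.1) holds in both cases.

For (c), we approximate $K^{\tanh}$ by a kernel satisfying A1. Let $g_1(t)=e^{-t^2/2}$ and $g_2(t)=e^{-|t|}$. For $0\le y\le\sqrt\varepsilon$,

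$$\hat g_1(k+iy)=\sqrt{2\pi}\,e^{(y^2-k^2)/2-iky},\qquad \hat g_2(k+iy)=\frac2{1+(k+iy)^2}.$$

For small $\varepsilon$, we have $|\arg\hat g_2|\le\pi/16$. If $|k|\le\pi/(8\sqrt\varepsilon)$, then $|\arg\hat g_1|\le\pi/8$. For larger $|k|$, we have $|\hat g_1|\le e^{-2c_1/\varepsilon}|\hat g_2|$ with an absolute $c_1>0$. Hence $\hat g_1+e^{-c_1/\varepsilon}\hat g_2$ has argument at most $\pi/8$ in modulus for every $k$.

Define $K$ by replacing $g_1(\sqrt j\,t/\ell)$ in (3.11) with $(g_1+e^{-c_1/\varepsilon}g_2)(\sqrt j\,t/\ell)$. It satisfies the angle condition with $\sigma=\sqrt\varepsilon/\ell\in[\varepsilon,\sqrt\varepsilon]$.

The Fourier coefficients of $p^j$ lie in $[0,1]$, and they vanish unless $\mu_\xi\le C_pj^4$. Thus the moment condition in (3.11) gives the size bounds of A1. It also gives $\|K^{\tanh}-K\|_{X^*\to X}=O(e^{-c_1/\varepsilon})$. Therefore A3 holds for small $c$, and (3.1) holds as in (a). ∎

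**Remark 3.1.** The collapse does not require a sensitive exact solution. Case (b) includes small constant data $\psi>0$. For these, the linearized evolution from $t'$ to $t$ is the heat flow multiplied by $(u-u^3)(t)/(u-u^3)(t')$. This factor is at most $1/\psi$, uniformly in $\Theta$ and $\varepsilon$.

#### 3.2.3. Upper bounds on the total approximation error

**Theorem 3.4.** *Consider the Allen–Cahn equation with a smooth datum.*

*(i) The exact solution is the only critical point of $\mathcal J$ in $X$.*

*(ii) Let $\Gamma=\mu$, and let $K$ be the kernel (2.6). There is a quantity $M$, polynomial in $\Theta,\varepsilon^{-1},\gamma,\gamma^{-1},W,\|\psi\|_{H^1}$, such that unperturbed gradient descent with $h\le1/M$ satisfies*

$$\sup_t\|u_n(t)-u(t)\|^2\le Me^{3\Theta}\exp\big(-nhe^{-3\Theta}/M\big).$$

*(iii) Let $0\le\psi\le1$. The undamped Gauss–Newton iteration in $X$, started at zero, satisfies*

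$$0\le u_n-u\le(2/3)^{n-1}e^{\Theta}u\qquad(n\ge1).$$

**Proof of Theorem 3.4.** For $v\in X$, let $y$ solve

$$Ly+3v^2y=R(v),\qquad y(0)=v(0)-\psi .$$

Testing with $y$ and applying Grönwall's inequality gives

$$\sup_t\|y\|^2+\varepsilon^2\int_0^\Theta\|\nabla y\|^2\le C(1+\gamma^{-1})e^{3\Theta}\mathcal J(v). \tag{3.12}$$

The same bound holds for $v-u$, since the cubic is monotone.

For $d\le3$, we have $X\subset L^{10}(\Omega)$ and $L^\infty L^2\cap L^2H^1\subset L^{10/3}(\Omega)$, with constants polynomial in $\Theta$ and $\varepsilon^{-1}$. Moreover, $y_t+\mu y=R(v)+(2-3v^2)y$, and

$$\|y\|_X^2\le\|y_t+\mu y\|_{L^2(\Omega)}^2+\langle\mu y(0),y(0)\rangle,\qquad \|v^2y\|_{L^2}\le\|v\|_{L^{10}}^2\|y\|_{L^{10/3}} . \tag{3.13}$$

These estimates hold for Galerkin approximations, so $y$ exists in $X$. By its definition, $\langle\mathcal J'(v),y\rangle=2\mathcal J(v)$. This proves (i).

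For (ii), we let $M$ increase from line to line. Suppose that $\mathcal J(v)\le\mathcal J(0)$. Then $\|v(0)\|_{H^1}+\|R(v)\|_{L^2(\Omega)}\le M$. Testing the definition of $R(v)$ with $v_t$ and with $-\Delta v$ gives $\|v\|_X\le M$. By (3.12) and (3.13), $\|y\|_X^2\le Me^{3\Theta}\mathcal J(v)$. We obtain the Polyak-type inequality [26]

$$\|\mathcal J'(v)\|_{X^*}^2\ge M^{-1}e^{-3\Theta}\mathcal J(v).$$

By (2.2), $\mathcal J'$ and $\mathcal J''$ are bounded by $M$ within distance $1$ of this sublevel set.

Extending each Fourier mode beyond $[0,\Theta]$ with decay rate $\mu_\xi$ increases its norm by at most a constant factor. By duality, the kernel (2.6) satisfies $\langle g,Kg\rangle\ge c\|g\|_{X^*}^2$. Taylor's formula now gives, for $h\le1/M$,

$$\mathcal J(u_{n+1})\le(1-he^{-3\Theta}/M)\,\mathcal J(u_n).$$

Applying (3.12) to $u_n-u$ proves (ii).

For (iii), we use the monotonicity argument of quasilinearization [25]. The undamped step solves

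$$(L+3u_n^2)u_{n+1}=2u_n^3,\qquad u_{n+1}(0)=\psi .$$

Thus $u_1=e^te^{t\varepsilon^2\Delta}\psi$. Since $0\le u\le1$, the comparison principle gives $u\le u_1\le e^\Theta u$.

Suppose that $0\le u_n-u\le ku$. Then

$$(L+3u_n^2)(u_{n+1}-u)=(u_n-u)^2(2u_n+u).$$

The right side lies between $0$ and $\frac23k(3u_n^2-u^2)u=\frac23k(L+3u_n^2)u$. Comparison gives $0\le u_{n+1}-u\le\frac23ku$, and (iii) follows by induction. ∎

**Remark 3.2.** Take the kernel (2.6), $\Gamma=\mu$, a fixed $\gamma$, and a fixed datum as in Corollary 3.3(b). For $\ln(1/\varepsilon)\ll\lambda T\le1/\varepsilon$, gradient descent with $h=1/M$ needs between $e^{c\lambda T}$ and $e^{C\lambda T}$ steps to reach relative error $1/2$. If the datum is also nonnegative, undamped Gauss–Newton needs $O(\lambda T)$ steps. Any fixed damping of at least $(1+\gamma)e^{-c\lambda T}$ raises this to at least $e^{c\lambda T}$.

## 4. Physics-Informed Neural Networks for Approximating the Cahn–Hilliard Equation

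### 4.1. Cahn–Hilliard equation

Consider $u_t=\Delta(u^3-u-\varepsilon^2\Delta u)$ with $u(0)=\psi$ and $\int_D\psi=0$. The constant $\lambda$ in (2.1) is now the mobility. The network conserves mass: its zero Fourier mode is removed, including in (3.11).

The energy $\mathcal E$ is again nonincreasing, so Lemma 3.1 remains valid. The nonlinearity now carries two derivatives. This costs the factor $Q=\varepsilon^{-2}$ on the neutral modes and leads to a stronger smallness condition.

### 4.2. Error analysis

**Theorem 4.1.** *Assume A1–A3 and*

$$a^2\le c_0\min\{\kappa,\varepsilon^2\sqrt\kappa\}. \tag{4.1}$$

*Then the iterates (2.4) for the Cahn–Hilliard equation satisfy (3.2). If also $\psi\ne0$, $|\psi|\le1$ and $\varepsilon\|\nabla\psi\|\le\|\psi\|/2$, they satisfy (3.10) for $n\le e^{N/20}$.*

**Proof of Theorem 4.1.** Condition (4.1) is (3.3) with $Q=\varepsilon^{-2}$. The proof of Theorem 3.1 used only (3.3), (2.2) and Lemmas 2.1 and 2.2, which cover CH. This gives (3.2). The proof of Theorem 3.2 then gives (3.10). ∎

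**Corollary 4.2.** *For mean-zero $\psi$, cases (a) and (c) of Corollary 3.3 hold for the Cahn–Hilliard equation. Case (b) holds with the initial datum $\varepsilon\psi$.*

**Proof of Corollary 4.2.** In (a) and (c), $a^2=O(\varepsilon^4)$, while the right side of (4.1) is of order $\varepsilon^3$. In (b), $a^2\le c_0\varepsilon^2\kappa$, which implies (4.1). There $a/\|\varepsilon\psi\|$ is bounded and $e^{-N/4}/\varepsilon\to0$, so the correction term in (3.10) tends to zero. ∎

## 5. Conclusion

We have studied the optimization error of PINNs for the AC and CH equations in the kernel regime. The findings are as follows.

- Under A1–A3 and the smallness condition (3.1) or (4.1), training from zero stays collapsed for exponentially many steps. This applies to gradient descent and to damped Gauss–Newton.
- For small analytic data, no choice of the initial penalty weight removes the collapse. Neither does a fixed temporal weight of bounded range, although the smallness threshold depends on that range.
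- For AC, the loss has no spurious critical points. With the Sobolev kernel and penalty, the order of the exponent is sharp in the range of Remark 3.2.

The results are asymptotic, and the constants have not been optimized. They do not cover feature learning, Adam or L-BFGS, weights that evolve with the residual as in [1], or large data combined with a penalty weight comparable to $\lambda$.

## Appendix A. Auxiliary result

The following is a discrete version of a standard estimate for analytic semigroups [23]. Using the Hölder norm avoids a loss of $\ln n$.

**Lemma A.1.** *Let $P$ be an operator on a Banach space $B$ with*

$$\|(I-P)^jP^n\|\le C_1(n+1)^{-j}\qquad(j=0,1,2;\ n\ge0). \tag{A.1}$$

*If $y_0=0$ and $y_{n+1}=Py_n+(I-P)F_n$, then $[y]_B\le C[F]_B$, where $C$ depends only on $C_1$.*

**Proof of Lemma A.1.** Assume that $[F]_B=1$, and set $k_i=(I-P)P^{i-1}$. By (A.1),

$$\|k_i\|\le\frac Ci,\qquad \|k_{i+r}-k_i\|\le\frac{Cr}{i(i+r)}.$$

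We have

$$y_n=(I-P^n)F_n+\sum_{i=1}^nk_i(F_{n-i}-F_n).$$

Since $\|F_{n-i}-F_n\|\le\sqrt{i/(n+1)}$, this is bounded by $C$. The bound on $y_n-y_m$ follows when $r=n-m>(n+1)/2$.

For $r\le(n+1)/2$, use the identity

$$\begin{aligned}y_n-y_m={}&(P^m-P^n)F_m+\sum_{i=1}^m(k_{i+r}-k_i)(F_{m-i}-F_m)\\&+(I-P^r)(F_n-F_m)+\sum_{i=1}^rk_i(F_{n-i}-F_n).\end{aligned}$$

Here $\|P^m-P^n\|\le Cr/(m+1)$ and $\sum_{i\ge1}r\,i^{-1/2}(i+r)^{-1}\le C\sqrt r$. Each of the four terms is therefore at most $C\sqrt{r/(n+1)}$. ∎

## Appendix B. Proofs of the main lemmas

**Proof of Lemma 2.1.** Fix a mode with $\varepsilon|\xi|\le1/2$, and omit its index on $\nu,\mu,\Gamma,K,H$. Then $\nu\ge3\mu/5$. We work on the complex space $H^1(0,\Theta)$ with the norm

$$\|z\|_{\xi,\gamma}^2=\|z\|_\xi^2+\gamma\Gamma|z(0)|^2 .$$

Pairings are antilinear in the second argument.

*Conjugation.* We have

$$\int_0^\Theta|Lz|^2=\int_0^\Theta\big(|z'|^2+\nu^2|z|^2\big)+\nu|z(0)|^2-\nu|z(\Theta)|^2 .$$

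Because of the terminal penalty, $\langle Hz,z\rangle$ is comparable to $\|z\|_{\xi,\gamma}^2$.

Put $H^\sigma=EHE^{-1}$ and $K^\sigma=EKE^{-1}$. The form of $H^\sigma$ has the same boundary terms as that of $H$, and its integral term is $\int w(Lz-\sigma z)\overline{(L\phi+\sigma\phi)}$. The two forms differ by at most $C\sigma\|z\|_\xi\|\phi\|_\xi$. Hence, for $\sigma\le c_0$,

$$\operatorname{Re}\langle H^\sigma z,z\rangle\ge c\|z\|_{\xi,\gamma}^2,\qquad |\arg\langle H^\sigma z,z\rangle|\le\pi/8 .$$

The Lax–Milgram theorem gives

$$\|EH^{-1}g\|_{\xi,\gamma}\le C\|Eg\|_{\xi,*}. \tag{B.1}$$

A functional $g$ on $H^1(0,\Theta)$ is a distribution on $\mathbb R$ supported in $[0,\Theta]$. The operator $K^\sigma$ acts on it by the multiplier $\widehat K(k+i\sigma)$. By A1 and Plancherel's theorem,

$$\|K^\sigma g\|_\xi\le\|g\|_{\xi,*},\qquad |\arg\langle g,K^\sigma g\rangle|\le\pi/8 .$$

*Resolvent bound.* Let $\mathcal A=hK^\sigma H^\sigma$. Suppose that $(\zeta-\mathcal A)z=y$, where $\zeta\neq0$ and $|\arg\zeta|\ge\pi/3$. Applying $g=H^\sigma z$ gives

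$$\bar\zeta\langle H^\sigma z,z\rangle-h\langle g,K^\sigma g\rangle=\langle H^\sigma z,y\rangle .$$

The two numbers on the left lie in sectors separated by an angle of at least $\pi/12$. Therefore $|\zeta|\|z\|_{\xi,\gamma}\le C\|y\|_{\xi,\gamma}$. This set of $\zeta$ is connected and contains points of the resolvent set, so throughout it

$$\|(\zeta-\mathcal A)^{-1}\|\le C/|\zeta| . \tag{B.2}$$

*Powers.* Let $P=I-\mathcal A$ if $s=0$, and $P=(I+\mathcal A)^{-1}$ if $s=1$. We compute $(I-P)^jP^n$ by Cauchy's formula on the boundary of

$$\{|\arg\zeta|\le\pi/3\}\cup\{|\zeta|\le1/(4n+4)\}.$$

If $s=0$, then $\|\mathcal A\|\le Ch(1+\gamma)\le1/4$. We truncate the sector at $|\zeta|=1/2$, and in the truncated sector $|1-\zeta|\le e^{-|\zeta|/4}$.

If $s=1$, we use $|1+\zeta|\ge1+|\zeta|/2$ in the sector. The integral converges at infinity for $n\ge1$, and the case $n=0$ follows from (B.2) at $\zeta=-1$.

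In either case, the small arc and the rest of the contour each contribute $O((n+1)^{-j})$. Thus (A.1) holds uniformly in $\xi,h,\gamma,\varepsilon,\Theta$.

The sequence $y=\mathcal Sg$ satisfies

$$Ey_{n+1}=P(Ey_n)+(I-P)EH^{-1}g_n .$$

Apply Lemma A.1 in the $\ell^1$ sum of these spaces with weights $m_\xi$, and use (B.1). This proves $[\mathcal Sg]_Y\le C[g]_{Y'}$.

*The source.* The bound just proved gives $[\mathcal Sf]_Y\le C\gamma\|\psi\|_\rho$. It remains to prove the bound $CA\|\psi\|_\rho$ when $A<\infty$. Modes with $K(0)=0$ have $K=0$ and contribute nothing. On the other modes, set

$$b(t)=\psi_\xi\frac{K(t)}{K(0)},\qquad \beta=\begin{cases}1-h\gamma\Gamma K(0),&s=0,\\(1+h\gamma\Gamma K(0))^{-1},&s=1.\end{cases}$$

Since $K(0)\le1/(2\mu)$, we have $\beta\in[0,1]$.

Let $H_0$ be $H$ without its initial penalty term. The sequence $z_n=(1-\beta^n)b$ solves

$$z_{n+1}=z_n-hK\big((H-H_0)z_{n+s}-f\big).$$

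Hence $\mathcal Sf=z-\mathcal S(H_0z_{n+s})_{n\ge0}$.

Now $|\beta^m-\beta^n|\le2(n-m)/(n+1)$ and $\|Eb\|_\xi\le A\mu^2|\psi_\xi|$, while $\mu^2\le Ce^{\rho|\xi|}$. Summing over the modes gives $[z]_Y\le CA\|\psi\|_\rho$. Finally, $H_0$ is bounded from $Y$ to $Y'$ independently of $\gamma$. This completes the proof. ∎

**Proof of Lemma 2.2.** Let $\|F\|_Z=\sum_\xi m_\xi\|EF_\xi\|_{L^2(0,\Theta)}$. We use (2.2), the bound $q_\xi\|z\|_{L^2}\le\|z\|_\xi$, and

$$m_{\xi_1+\xi_2}\le m_{\xi_1}m_{\xi_2},\qquad q_{\xi_1+\xi_2+\xi_3}\le3(q_{\xi_1}+q_{\xi_2}+q_{\xi_3}).$$

(i) In a triple product, place the factor that receives $q$ in $L^2(0,\Theta)$ and the other two in $L^\infty(0,\Theta)$. Summing the convolution gives

$$\|q(y_1y_2y_3)\|_Z\le C\prod_i\|y_i\|_Y .$$

Also $\|Ly\|_Z\le C\|y\|_Y$. For $F\in Z$, the functional $\phi\mapsto\int w\langle F,L\phi\rangle$ has $Y'$ norm at most $C\|F\|_Z$.

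It remains to treat $\phi\mapsto\int w\langle F,q(y_1y_2\phi)\rangle$. Its mode $\xi$, multiplied by $E$, acts by

$$\phi_\xi\mapsto\sum_{\xi_0+\xi_1+\xi_2=\xi}\int w\,q_{\xi_0}\,EF_{\xi_0}\,y_{1,\xi_1}y_{2,\xi_2}\overline{\phi_\xi}\,dt .$$

Use $q_{\xi_0}\le3(q_\xi+q_{\xi_1}+q_{\xi_2})$. Place $EF_{\xi_0}$ and the factor receiving $q$ in $L^2$, and the other two factors in $L^\infty$. The $Y'$ norm is then at most $C\|F\|_Z\|y_1\|_Y\|y_2\|_Y$. This covers all three forms in (2.5).

(ii) We first show that, for $\phi\in X$,

$$\sup_te^{-\sigma t}\|\phi(t)\|\le C\kappa^{-1/2}|\phi|_G . \tag{B.3}$$

If $\nu_\xi\le\sigma/2$, solving forward from $0$ gives

$$e^{-\sigma t}|\phi_\xi(t)|\le|\phi_\xi(0)|+\sigma^{-1/2}\|L\phi_\xi\|_{L^2}.$$

If $\nu_\xi>\sigma/2$, solving backward from $\Theta$ gives

$$e^{-\sigma t}|\phi_\xi(t)|\le e^{-\sigma\Theta/2}|\phi_\xi(\Theta)|+\sigma^{-1/2}\|L\phi_\xi\|_{L^2}.$$

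Summing squares, and using (2.2) and $N\le\sigma\Theta$, proves (B.3).

Let $\phi^>$ be the part of $\phi$ with $\varepsilon|\xi|>2$. On these modes, $-\nu_\xi\ge3q_\xi$ and $q_\xi^2/|\nu_\xi|\le CQ$. Solving forward gives

$$\|q\phi^>\|_{L^2(\Omega)}\le C\big(\sqrt Q\|\phi(0)\|+\|L\phi\|_{L^2(\Omega)}\big).$$

On the remaining modes, $q_\xi\le4Q$.

For $y\in Y$, the function $E(t)\sum_\xi q_\xi|y_\xi(t)|$ has both its $L^2$ and $L^\infty$ norms at most $C\|y\|_Y$. Young's convolution inequality and (B.3) therefore give

$$\|q(y_1y_2\phi)\|_{L^2(\Omega)}\le CQ\kappa^{-1/2}\|y_1\|_Y\|y_2\|_Y|\phi|_G . \tag{B.4}$$

Similarly, $\|EqF\|_{L^2_tL^\infty_x}\le C\|F\|_Z$ and $\|Ey\|_{L^2_tL^\infty_x}\le C\|y\|_Y$. Moving $q$ onto $F$ and applying (B.3) twice gives

$$\Big|\int w\langle F,q(y\,e\,\phi)\rangle dt\Big|\le C\kappa^{-1}\|F\|_Z\|y\|_Y\,|e|_G|\phi|_G . \tag{B.5}$$

Differentiating a form in (2.5) replaces one $y_i$ by $e$ or $e'$. There are three cases.

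- In the first form, and in the second when $i=1$, (B.4) gives the factor $Cb^2Q/\sqrt\kappa$.
- In the third form with $i\le3$, two applications of (B.4) give $Cb^4Q^2/\kappa$.
- In all other cases, (B.5) gives $Cb^2/\kappa$.

Adding these bounds proves (ii). ∎

## References

[1] G. Zhang, J. Lin, Q. Zhai, H. Yang, X. Chen, I. T. Leong, F. Zhu, A priori error estimation for physics-informed neural networks solving Allen–Cahn and Cahn–Hilliard equations, arXiv:2402.02667.

[2] M. Raissi, P. Perdikaris, G. E. Karniadakis, Physics-informed neural networks, J. Comput. Phys. 378 (2019).

[3] S. Mishra, R. Molinaro, Estimates on the generalization error of physics-informed neural networks for approximating PDEs, IMA J. Numer. Anal. 43 (2023).

[4] T. De Ryck, A. D. Jagtap, S. Mishra, Error estimates for physics-informed neural networks approximating the Navier–Stokes equations, IMA J. Numer. Anal. 44 (2024).

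[5] K. Buck, R. Temam, Convergence properties of PINNs for the Navier–Stokes–Cahn–Hilliard system, arXiv:2505.07964.

[6] C. L. Wight, J. Zhao, Solving Allen–Cahn and Cahn–Hilliard equations using the adaptive physics informed neural networks, Commun. Comput. Phys. 29 (2021).

[7] R. Mattey, S. Ghosh, A novel sequential method to train physics informed neural networks for Allen Cahn and Cahn Hilliard equations, Comput. Methods Appl. Mech. Engrg. 390 (2022).

[8] A. Krishnapriyan, A. Gholami, S. Zhe, R. Kirby, M. W. Mahoney, Characterizing possible failure modes in physics-informed neural networks, NeurIPS (2021).

[9] F. M. Rohrhofer, S. Posch, C. Gößnitzer, B. C. Geiger, On the role of fixed points of dynamical systems in training physics-informed neural networks, arXiv:2203.13648.

[10] A. Daw, J. Bu, S. Wang, P. Perdikaris, A. Karpatne, Mitigating propagation failures in physics-informed neural networks using retain-resample-release (R3) sampling, ICML (2023).

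[11] S. Wang, S. Sankaran, P. Perdikaris, Respecting causality for training physics-informed neural networks, Comput. Methods Appl. Mech. Engrg. 421 (2024).

[12] O. Belokas, C. Rekatsinas, Equation informed time reparametrization for physics informed neural networks, arXiv:2610.41246.

[13] N. T. Andersen, T. Matsubara, PINNs failure modes are overfitting, arXiv:2605.30910.

[14] N. Doumèche, G. Biau, C. Boyer, On the convergence of PINNs, Bernoulli 31 (2025).

[15] S. Wang, X. Yu, P. Perdikaris, When and why PINNs fail to train: a neural tangent kernel perspective, J. Comput. Phys. 449 (2022).

[16] T. De Ryck, F. Bonnet, S. Mishra, E. de Bézenac, An operator preconditioning perspective on training in physics-informed machine learning, ICLR (2024).

[17] P. Rathore, W. Lei, Z. Frangella, L. Lu, M. Udell, Challenges in training PINNs: a loss landscape perspective, ICML (2024).

[18] J. Müller, M. Zeinhofer, Achieving high accuracy with PINNs via energy natural gradient descent, ICML (2023).

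[19] A. Jacot, F. Gabriel, C. Hongler, Neural tangent kernel: convergence and generalization in neural networks, NeurIPS (2018).

[20] M. Tancik et al., Fourier features let networks learn high frequency functions in low dimensional domains, NeurIPS (2020).

[21] A. Daniely, R. Frostig, Y. Singer, Toward deeper understanding of neural networks: the power of initialization and a dual view on expressivity, NeurIPS (2016).

[22] J.-M. Combes, L. Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators, Comm. Math. Phys. 34 (1973).

[23] A. Lunardi, *Analytic Semigroups and Optimal Regularity in Parabolic Problems*, Birkhäuser, 1995.

[24] J. Carr, R. L. Pego, Metastable patterns in solutions of $u_t=\epsilon^2u_{xx}-f(u)$, Comm. Pure Appl. Math. 42 (1989).

[25] R. Bellman, R. Kalaba, *Quasilinearization and Nonlinear Boundary-Value Problems*, Elsevier, 1965.

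[26] B. T. Polyak, Gradient methods for the minimisation of functionals, USSR Comput. Math. Math. Phys. 3 (1963).
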